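# A label-optimal method to correct misclassification bias in time series under arbitrary concept drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time series of class proportions produced by a classifier can be corrected with one test set if the classification probabilities never change. We determine how many manual labels are needed without that assumption. Let $V$ be the mean number of times that the classification error of a unit changes. We construct an estimator that is exactly unbiased in every period, for every population and every classifier. With $n\ge\max(1,V)$ labels in expectation, up to a constant factor, its mean squared error is $O(V/n)$. The bound depends on neither the number of periods nor the number of classes, and the method does not need to know $V$. It chooses labels adaptively from archived data. We prove that this rate is optimal. We also prove that publishing in real time costs exactly one logarithmic factor, and that working without an archive costs exactly two.

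**Keywords:** Misclassification bias, quantification, concept drift, adaptive sampling, official statistics

## 1. Introduction

Counting the predictions of a classifier gives a biased estimate of a class proportion. A manually labelled test set can remove this bias for the period in which it was drawn [2], but the correction may fail in later periods [3]. Kloos [1] proposed the *mixed estimator*, which adds an estimated change to a calibrated initial level. It produces a whole time series from one test set, and so avoids the expense of a new test set in every period. It relies on prior probability shift, that is, on constant classification probabilities within each true class. Kloos leaves open the extension to more than two classes and to probabilities that differ between units, as in [4].

The solar panel example of [1] shows why the assumption matters. Initially 10% of the houses have panels, the sensitivity is 0.98 and the specificity is 0.92. Suppose that another 10% of the houses install a new type of panel, which is recognized with probability 0.53. The predicted proportion rises by $0.10\times(0.53-0.08)=0.045$. The mixed estimator divides this by $0.90$ and reports 15% instead of 20%. A larger initial test set does not help.

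Some labels from later periods are therefore needed, and the question is how many. Two features of the example can be exploited. First, a rooftop rarely changes, so its classification error may persist for a long time. Second, the images are archived, so an annotator can inspect any house in any past period.

Persistence has been used before. Rotating surveys observe the same units on several occasions [5,6]. Recent methods for slowly varying sequences have a cost governed by the sum of the step sizes [7,8]. In our problem the step size is the root mean square change of the errors, so this sum is of order $\sqrt{VT}$ when $V$ changes per unit are spread evenly over $T$ periods. A better approach estimates differences on all dyadic time scales. This is multilevel Monte Carlo [9,10], or the binary tree method used in [11]. It loses a factor $\log^2T$, and the same factor is unavoidable in the related problem of private continual counting [12].

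The main contribution of this paper is the *tracing estimator*, which removes the dependence on $T$ altogether. For bounded $V$, an unbiased time series of any length costs a constant multiple of one test set. If each unit changed only once, bisection would locate the change. In general it does not, because equal labels at two dates can hide spells of any length, and those spells can contain shorter ones. Our construction tests all time scales with one label.

Several ingredients are known. Adding an estimated mean error to the predicted proportion is the difference estimator of survey sampling, also used in prediction-powered inference [13]. Random truncation with inverse probability weights is used in [14]. That adaptive choices can help randomized integration is known for monotone functions [15] and for certain parametric integrals [16]. To our knowledge, the tracing procedure and the two rates that it attains are new.

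Section 2 describes the model. Section 3 defines the estimator and states its properties and the matching lower bounds. Section 4 discusses the results, and the Appendix contains the proofs.

## 2. Model under arbitrary concept drift

We follow $N$ units during periods $t=1,\dots,T$. There are $K\ge2$ classes. The true class $y_{it}$ and the predicted class $\hat y_{it}$ of unit $i$ are written as standard basis vectors of $\mathbb R^K$. Both arrays are fixed and arbitrary. Thus the classifier may be retrained, and its errors may depend on the unit, on the period and on each other.

The vector of base rates and the classify-and-count estimator are
$$\alpha_t=\frac1N\sum_i y_{it},\qquad \hat\alpha_t^*=\frac1N\sum_i\hat y_{it}.$$
The *error* of a unit is $x_{it}=y_{it}-\hat y_{it}$, and we put $x_{i0}=0$. Hence $\alpha_t=\hat\alpha^*_t+\bar x_t$, where $\bar x_t$ is the mean error. Any two errors have squared distance at most 8. Define
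$$k_i=\#\{1\le t\le T:x_{it}\ne x_{i,t-1}\},\qquad V=\frac1N\sum_i k_i,\qquad V_+=\max(1,V).$$
For $T=1$, the number $V$ is the error rate of the classifier. In general, the share of units that are ever misclassified is at most $\min(1,V)$.

Predictions are free. A *label* reveals $y_{it}$, and hence $x_{it}$, for one unit in one period. A strategy requests labels sequentially, using randomization and earlier answers. We measure its quality by
$$\mathrm{MSE}=\frac1T\sum_{t=1}^T E\|\hat\alpha_t-\alpha_t\|^2 .$$
Averaging over time is necessary. If all units are misclassified in one unknown period and in no other, then $V\le2$, yet finding that period takes of the order of $T$ labels.

We distinguish three regimes.

- **Regime 0: archive, final release.** Labels may be requested in any order. All estimates are published at the end.
- **Regime 1: archive, real-time release.** The estimate $\hat\alpha_t$ is published in period $t$. At that moment, only predictions and labels of periods up to $t$ can be obtained.
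- **Regime 2: no archive.** A label for period $t$ must be requested in period $t$. The estimates may be published at the end. This regime contains every design that is fixed in advance, including every rotating panel.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 3. Tracing estimator

We first estimate the error sequence $x$ of one unit. Extend it by $x_t=0$ for $t\le0$ and $x_t=x_T$ for $t>T$. A *dyadic interval* is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. We write $I'\prec I$ if $I'$ is one of the two halves of $I$. A single period has no halves.

Each dyadic interval $I$ has a *window* $W(I)$ and a *zone* $Z(I)$, given in Table 1. In both versions we have $W(I)\subseteq Z(I)$, $|W(I)|=|I|$, $|Z(I)|=\kappa|I|$ and $W(\{t\})=\{t\}$. Moreover, $Z(I')\subseteq Z(I)$ for $I'\prec I$.

**Table 1.** The two versions of the procedure. Here $f$ is the first period of $I$.

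| Version | $W(I)$ | $Z(I)$ | $\kappa$ | $\gamma$ |
|---|---|---|---|---|
| Final | $I$ | $I$ | 1 | 2/3 |
| Real-time | $(f-\lvert I\rvert,\,f]$ | $(f-\lvert I\rvert,\,f+\lvert I\rvert]$ | 2 | 1 |

The procedure takes a dyadic interval $J$ and an error vector $b$, which serves as a guess for $x$ on $J$. It estimates the sequence $(x-b)\mathbf 1_J$. All random draws are independent.

**Procedure $\mathrm{Trace}(J,b)$.**

1. Draw $t$ uniformly from $Z(J)$ and label it. If $x_t=b$, return the zero sequence.
2. Otherwise, visit $J$. A visit to an interval $I$ has two parts.
   - If $t\in W(I)$, *mark* $I$.
   - Draw $u$ uniformly from $W(I)$ and label it. If $x_u=b$, visit each $I'\prec I$ with $t\in Z(I')$.
3. Return
$$\sum_{I\text{ marked}}\frac{\kappa|J|}{|I|}\Big[(x_t-b)\mathbf 1_I+\sum_{I'\prec I}\frac{\varepsilon_{I'}}{\gamma}\,\mathrm{Trace}(I',x_t)\Big].\tag{1}$$
The $\varepsilon_{I'}$ are Bernoulli variables with mean $\gamma$, and a recursive call is made only if $\varepsilon_{I'}=1$.

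The first label tests the guess on all time scales at once. In the final version, every marked interval then starts $4/3$ new calls on average. Intuitively, this number exceeds 1, which makes the variance summable, and it is below 2, which makes the cost summable. For a sequence $z$ we write $\|z\|^2=\sum_t\|z_t\|^2$.

**Lemma 1.** *Let $|J|=2^h$. Let $d$ be the share of periods in $W(J)$ with $x_t\neq b$, and let $k$ be the number of changes of $x$ between consecutive periods of $Z(J)$. Then*
$$E[\mathrm{Trace}(J,b)]=(x-b)\mathbf 1_J,$$
*and the expected number of labels is at most $4+10\kappa k$. Furthermore:*

*(a) In the final version, $E\|\mathrm{Trace}(J,b)\|^2\le8|J|(3d+42k)$. The second moment of the number of labels is at most $C(1+k)$.*

*(b) In the real-time version, $E\|\mathrm{Trace}(J,b)\|^2\le8|J|\big(6d+24(h+1)k\big)$. The value for period $r$ can be computed in period $r$.*

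Proof: See Appendix.

We now turn to the population. We extend the horizon to the next power of two by repeating the last period, which leaves $V$ unchanged. Let $B\le T$ be a power of two, and split the horizon into $B$ dyadic blocks of equal length. A *replicate* draws a unit and a block $J$ uniformly at random, and returns $B\cdot\mathrm{Trace}(J,0)$ for that unit.

The tracing estimator uses $m$ replicates $U_1,\dots,U_m$ of the final version:
$$\hat\alpha_t=\hat\alpha_t^*+\frac1m\sum_{r=1}^mU_{r,t}.\tag{2}$$
The replicates are generated in stages, starting with $B=1$. As soon as the replicates of the current stage have used more than 56 labels on average, we double $B$ and start a new stage. A replicate with $B=T$ uses at most two labels, so $B$ never exceeds $T$.

**Theorem 1.** *For every population, every classifier and all $K$, $T$ and $m$, the tracing estimator satisfies $E[\hat\alpha_t]=\alpha_t$ in every period, and*
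$$\mathrm{MSE}\le\frac{CV}{m},\qquad E[\text{number of labels}]\le56m+C\sqrt{mV_+}.$$

Proof: See Appendix.

For $m\ge V_+$ the expected cost is $O(m)$. The estimated proportions sum to one in each period. The replicates are uncorrelated and have a common mean, so for $m\ge2$ their sample variance, divided by $m$, is an unbiased variance estimator. The precision can thus be reported for each period without knowing $V$.

The next result shows that the rate cannot be improved, and it gives the price of the other two regimes. Consider all populations whose mean number of changes is at most $V$. Let $R_j(n,T,V)$ be the infimum of the worst-case MSE over all strategies in regime $j$ that use at most $n$ labels in expectation on each of these populations. Biased and nonlinear estimators are allowed.

**Theorem 2.** *Let $0<V\le T$ and $n\ge\max(V,1/V)$, and put*
$$M=\min\Big(\frac{T}{V_+},\frac{nV}{V_+^2}\Big).$$
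*For $j=0,1,2$ and all $N$ that are sufficiently large in terms of $n$, $T$ and $V$,*
$$c\,\frac Vn\,(\log 2M)^j\ \le\ R_j(n,T,V)\ \le\ C\,\frac Vn\,(\log 2M)^j .\tag{3}$$
*The upper bounds hold for every $N$. In regime 2, the upper bound is attained with real-time release.*

Proof: See Appendix.

The condition on $n$ excludes only budgets that are too small to be useful. At $n=\max(V,1/V)$ the rate equals $\min(1,V)^2$, which classify-and-count attains without labels. Table 2 compares the methods in a simple case.

**Table 2.** Worst-case behaviour under arbitrary concept drift, for $V=1$ and $2\le T\le n$.

| Method | Bias | Order of MSE | Optimal in |
|---|---|---|---|
| One test set, mixed estimator | Yes | Does not vanish | |
| New test set in each period | No | $T/n$ | |
| Binary tree of differences | No | $(\log T)^2/n$ | Regime 2 |
| Tracing, real-time version | No | $(\log T)/n$ | Regime 1 |
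| Tracing, final version | No | $1/n$ | Regime 0 |

The method also applies to numerical variables, such as the area of the panels.

**Corollary 1.** *Suppose that the errors are real numbers $f_{it}\in[-1,1]$, with $f_{i0}=0$. After random rounding of the errors, Theorem 1 holds for the population means with $V=\frac1N\sum_{i,t}|f_{it}-f_{i,t-1}|$.*

Proof: See Appendix.

## 4. Conclusion and discussion

Without prior probability shift, the labelling cost of a time series is governed by the number of changes in the errors. With an archive and a final release, the number of periods does not affect the optimal rate. This covers both extensions mentioned in the introduction: any number of classes, and classification probabilities that differ between units. Theorem 2 also shows that no design fixed in advance can reach this rate as $M$ grows.

The result suggests a criterion for choosing a classifier: its errors should be rare and stable. If errors are drawn afresh in every period, then $V$ grows linearly in $T$. One may then replace the predictions by smoothed or constant ones. With constant predictions, $V$ is at most one plus the mean number of true class changes.

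There are limitations. We have not optimized the constants or run simulations, so we do not claim a gain for short series. Budgets hold in expectation, and labels are assumed to be correct. An unbiased estimate can fall outside $[0,1]$; projection onto the simplex does not increase the MSE, but it introduces bias. Finally, the strategies for regimes 1 and 2 use a bound on $V$. Removing that requirement, finding the sharp constants and allowing for annotator errors are natural next steps.

## Appendix

### Preliminaries

We use four standard facts.

*Maximal inequality.* Running averages of independent, identically distributed variables $X_r\ge0$ form a reverse martingale. Doob's inequality gives
$$P\Big(\sup_r\frac{X_1+\dots+X_r}{r}>\lambda\Big)\le \frac{E[X_1]}{\lambda}.\tag{4}$$

*Van Trees inequality* [17]. Let the coordinates of $\theta$ be independent, with density $(2/\tau)\sin^2(\pi\theta_r/\tau)$ on $[\tau,2\tau]$. This density has Fisher information $4\pi^2/\tau^2$. Suppose that, given a random seed independent of $\theta$, the data take finitely many values with smooth positive probabilities. Let $\mathcal I(\eta)$ be their Fisher information in direction $\eta$, averaged over $\theta$. For every smooth $\psi$ and every estimator $\hat\psi$,
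$$E(\hat\psi-\psi(\theta))^2\ge\frac{(E[\eta\cdot\nabla\psi])^2}{\mathcal I(\eta)+4\pi^2\|\eta\|^2/\tau^2}.\tag{5}$$

*Sequential information.* For adaptively chosen observations, the score is a sum of martingale differences. The information is therefore the expected sum of the conditional informations. A Bernoulli observation with mean $1-\exp(-\sum_{r\in S}\theta_r)$ contributes
$$\frac{(\sum_{r\in S}\eta_r)^2}{\exp(\sum_{r\in S}\theta_r)-1}\le\frac{(\sum_{r\in S}\eta_r)^2}{\tau|S|}.\tag{6}$$

*Hilbert's inequality.* The numbers $1/(k+\frac12)$, $k\in\mathbb Z$, are the Fourier coefficients of $\mathrm i\pi e^{-\mathrm i\omega/2}$ on $(0,2\pi)$. This function has modulus $\pi$. By Parseval's identity, every finite set $S\subset\mathbb Z$ satisfies
$$\sum_{g\in\mathbb Z}\Big(\sum_{r\in S}\frac1{g-r+\frac12}\Big)^2=\pi^2|S|.\tag{7}$$

### Tracing estimator

**Proof of Lemma 1.** For a dyadic interval $I\subseteq J$, let $d_I$ be the share of $W(I)$ on which $x\ne b$. Put
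$$s_I=\prod_{I\subsetneq H\subseteq J}(1-d_H),$$
where $H$ runs over dyadic intervals. Fix $r\in W(I)$ with $x_r\ne b$. Since zones are nested,
$$P(t=r\text{ and }I\text{ is marked})=\frac{s_I}{\kappa|J|}.\tag{8}$$

*Unbiasedness.* We use induction on $|J|$. Given $t$ and the marks, the bracket in Eq. (1) has mean $(x-b)\mathbf 1_I$. For $|I|>1$ this follows from the induction hypothesis. For $|I|=1$ it holds because a marked singleton equals $\{t\}$. By Eq. (8), the expected output in period $r\in J$ is
$$(x_r-b)\sum_{I\ni r}s_Id_I=(x_r-b)\Big(1-\prod_{I\ni r}(1-d_I)\Big).$$
If $x_r\ne b$, then $d_{\{r\}}=1$ and the product vanishes. So the expectation is always $x_r-b$.

*Expected cost.* Call $I$ *quiet* if $x$ is constant on $Z(I)$. Subintervals of a quiet interval are quiet. The *pruned tree* consists of $J$ and the halves of all non-quiet dyadic intervals contained in $J$. Each change lies in at most $\kappa$ zones of a given length. The number $\nu_j$ of members of the pruned tree at depth $j\ge1$ therefore satisfies
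$$\nu_j\le\min(2^j,2\kappa k).\tag{9}$$

Let $Q(J,b)$ be the number of labels after the first one. Put $q(J)=\max_bE[Q(J,b)]$, where $b$ runs over all error vectors. On a quiet interval, $Q\le3$ and $q\le7/3$. Indeed, either the procedure stops at once, or it visits only $J$ and every recursive call stops after one label.

For general $J$, the label $u$ at $J$ costs at most 1. The interval $J$ is marked with probability $d/\kappa$, and then each half is called with probability $\gamma$. For each half $J'$, the event that $t\in Z(J')$ and $x_u=b$ has probability $(1-d)/2$. Given this event, $t$ is uniform on $Z(J')$. The cost of the visits inside $J'$, including the calls they generate, is then distributed as $Q(J',b)$. Since $\gamma/\kappa\le2/3$,
$$E[Q(J,b)]\le1+\frac{\gamma d}{\kappa}\sum_{J'\prec J}(1+q(J'))+\frac{1-d}2\sum_{J'\prec J}q(J')\le\frac73+\frac23\sum_{J'\prec J}q(J').$$
Iterating over the pruned tree gives
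$$q(J)\le\frac73\Big(1+\sum_{j\ge1}(2/3)^j\nu_j\Big)\le\frac73(1+4\kappa k).\tag{10}$$
Hence the expected number of labels is at most $4+10\kappa k$.

*A recursion for the second moment.* Put $A(J,b)=E\|\mathrm{Trace}(J,b)\|^2/(8|J|)$. Given $t$ and the marks, the brackets in Eq. (1) are independent. The mean of each bracket has squared norm at most 8 in each period of $I$. Its total variance is at most
$$8|I|\cdot\frac1{2\gamma}\sum_{I'\prec I}A(I',x_t).$$
The weights $w_I=\kappa|J|/|I|$ of the marked intervals containing a given period are distinct powers of two. Each exceeds the sum of the smaller ones, so $(\sum w_I)^2\le3\sum w_I^2$. Together with Eq. (8), this yields
$$A(J,b)\le\sum_{I\subseteq J}s_I\,\frac{\kappa}{|I|}\sum_{\substack{t\in W(I)\\x_t\ne b}}\Big[3+\frac1{2\gamma}\sum_{I'\prec I}A(I',x_t)\Big].\tag{11}$$
Define $a$ recursively by
$$a(J,b)=\frac{\kappa}{|J|}\sum_{\substack{t\in W(J)\\x_t\ne b}}\Big[3+\frac1{2\gamma}\sum_{J'\prec J}a(J',x_t)\Big]+(1-d)\sum_{J'\prec J}a(J',b).\tag{12}$$
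Expanding the last term repeatedly gives the right side of Eq. (11), with $a$ in place of $A$. Thus $A\le a$ by induction. On a quiet interval, $a(J,b)=3\kappa d$.

*Part (a).* Here $\kappa=1$ and $1/(2\gamma)=3/4$. We prove $a(J,b)\le3d+42k$ by induction. It holds for quiet $J$, so let $k\ge1$. The two halves together contain at most $k$ changes. Their shares of disagreement with $b$ sum to $2d$, and their shares of disagreement with any other guess sum to at most 2. By Eq. (12),
$$a(J,b)\le d\Big[3+\frac34(6+42k)\Big]+(1-d)(6d+42k)\le42k+d\Big(\frac{27}2-\frac{21}2k\Big)\le42k+3d.$$

It remains to bound $p(J)=\max_bE[Q(J,b)^2]$. By Eq. (9), $\nu_j\le\sqrt{2k}\,2^{j/2}$. Since $2\sqrt2/3<1$, Eq. (10) gives $q(J)\le C\sqrt{1+k}$. Applying this to the halves, the number $\mu=3+\sum_{J'\prec J}q(J')$ satisfies $\mu^2\le C(1+k)$.

Write $Q(J,b)=X+Y$. Here $X$ counts the label $u$ at $J$ and the labels of the calls in the bracket of $J$. The variable $Y$ counts the rest. Given $t$, the two are independent, and $E[X\mid t]\le\mu$. Also $E[Y]\le\mu$. Splitting $E[X^2\mid t]$ into squared mean and variance, and using that only one half contains $t$, we obtain
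$$E[XY]\le\mu^2,\qquad E[X^2]\le2\mu^2+\frac{2d}3\sum_{J'\prec J}p(J'),\qquad E[Y^2]\le\frac{1-d}2\sum_{J'\prec J}p(J').$$
Therefore $p(J)\le C(1+k)+\frac23\sum_{J'\prec J}p(J')$, while $p\le9$ on quiet intervals. Each positive depth of the pruned tree has at most $2k$ members, which together contain at most $k$ changes. Iteration gives $p(J)\le C(1+k)$.

*Part (b).* Here $\kappa=2$ and $\gamma=1$. With $a^*(J)=\max_ba(J,b)$, Eq. (12) gives $a^*(J)\le6+\sum_{J'\prec J}a^*(J')$. On quiet intervals $a^*\le6$. By Eq. (9), the pruned tree has at most $1+4kh$ members. For $k\ge1$ we get $a\le6(1+4kh)\le24(h+1)k$, and for $k=0$ we have $a=6d$.

To run the procedure in real time, fix all random draws in advance. The output for period $r$ involves only intervals that contain $r$, and their windows end at or before $r$. If $t>r$, none of these intervals is marked and the output is zero. If $t\le r$, we read $x_t$ and carry out only the visits and recursive calls for intervals containing $r$. By induction, this needs only labels of periods up to $r$. Each of them is also requested by the complete procedure, so storing the answers avoids any extra cost. ∎

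**Proof of Theorem 1.** Extending the horizon to a power of two costs at most a factor 2 in the MSE, so assume that $T$ is a power of two. The sum of the shares $d$ over the $B$ blocks is at most $B$, and it is zero for a unit that is never misclassified. By Lemma 1, a replicate $U$ with $B$ blocks and cost $L$ satisfies
$$E[U]=\bar x,\qquad \frac1TE\|U\|^2\le8\big(3B\min(1,V)+42V\big),\tag{13}$$
$$E[L]\le4+\frac{10V}B,\qquad E[L^2]\le C\Big(1+\frac VB\Big).\tag{14}$$
The value of $B$ for each replicate depends only on earlier replicates. Hence the $U_r-\bar x$ are martingale differences, and the estimator is unbiased.

Stage $s$ uses $B=2^s$. Regard its replicates as an initial segment of $m$ independent copies, which are independent of the earlier stages. Let $s_0\ge0$ be the least integer with $2^{s_0}\ge V$, so that $2^{s_0}\le2V_+$. For $s\ge s_0$ we have $E[L]\le14$. By Eq. (4), such a stage triggers a doubling with probability at most $1/4$. Stage $s_0+r$ is thus reached with probability at most $4^{-r}$. The largest value of $B$ has expectation at most $2^{s_0}\sum_{r\ge0}2^{-r}\le4V_+$. Since $V_+\min(1,V)=V$, Eq. (13) gives
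$$\mathrm{MSE}\le\frac8m(12V+42V).$$

In each stage, the replicates other than the last cost at most 56 on average. The last one costs at most the maximum of $m$ independent copies of $L$, whose expectation is at most $(mE[L^2])^{1/2}$. By Eq. (14), the expected total cost is at most
$$56m+C\sum_{s=0}^{s_0}\sqrt{m\,2^{s_0-s}}+C\sum_{r\ge1}4^{-r}\sqrt m\ \le\ 56m+C\sqrt{mV_+}.\qquad∎$$

**Proof of Corollary 1.** In each replicate, draw $\omega$ uniformly from $(0,1)$ and trace the sequence $x_t=\operatorname{sign}(f_{it})\mathbf 1\{|f_{it}|>\omega\}$. Then $E_\omega[x_t]=f_{it}$. The rounding is monotone and integer-valued, so
$$P_\omega(x_t\ne x_{t-1})\le E_\omega|x_t-x_{t-1}|=|f_{it}-f_{i,t-1}|.$$
The proof of Theorem 1 now applies with the pair $(i,\omega)$ as the unit. ∎

### Optimal rates

**Proof of Theorem 2: upper bounds.** We use $m=\lfloor n/C_0\rfloor$ replicates, where $C_0$ is a large absolute constant. If $n<C_0$, then $V/n\ge C_0^{-2}$ and classify-and-count suffices. Otherwise, the case $j=0$ follows from Theorem 1, because $n\ge V_+$.

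For $j=1,2$, first let $T$ be a power of two. Let $B$ be the least power of two with $B\ge V_+$, and write $T/B=2^h$.

For $j=1$, use independent replicates of the real-time version. Each change lies in the zones of at most two blocks. By Lemma 1, a replicate is unbiased, costs at most 44 labels in expectation, and satisfies $E\|U\|^2/T\le CV(h+1)$.

For $j=2$, use the standard binary tree. Number the periods of each block from $0$ to $2^h-1$. If period $t$ has number $0$, put $w_t=2^h$ and $\Delta_t=x_t$. Otherwise, let $w_t$ be the largest power of two dividing its number, and put $\Delta_t=x_t-x_{t-w_t}$. Then
$$x=\sum_t\Delta_t\mathbf 1_{[t,t+w_t)},\qquad w:=\sum_tw_t=T(1+h/2).$$
A replicate draws a unit uniformly, draws $t$ with probability $w_t/w$, and returns $(w/w_t)\Delta_t\mathbf 1_{[t,t+w_t)}$. It is unbiased and available in real time, and it uses at most two labels, chosen in advance. For unit $i$, its second moment is
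$$w\sum_t\|\Delta_t\|^2\le8w\big(B\mathbf 1\{k_i>0\}+hk_i\big).$$
Hence $E\|U\|^2/T\le CV(h+1)^2$. For $j=1,2$ and every $T$, we thus have an unbiased strategy with
$$\mathrm{MSE}\le C\,\frac Vn\Big(\log\frac{2T}{V_+}\Big)^j.\tag{15}$$

To replace $T/V_+$ by $M$, split the horizon into cells of length
$$\ell=\max\Big(1,\Big\lfloor\frac{T}{n\min(1,V)}\Big\rfloor\Big).$$
The number of cells $T'=\lceil T/\ell\rceil$ satisfies $V_+\le T'\le4MV_+$ and $\ell T'\le2T$. Apply Eq. (15) to the first periods of the cells, and use each estimated mean error throughout its cell. Passing to a subsequence does not increase the number of changes, so the average variance is at most $C(V/n)(\log2M)^j$.

There is no bias if $\ell=1$. Otherwise, let $\pi_g$ be the share of units whose error changes inside cell $g$. Then $\pi_g\le\min(1,V)$ and $\sum_g\pi_g\le V$. The average squared bias is at most $(8\ell/T)\sum_g\pi_g^2\le8V/n$.

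**Proof of Theorem 2: lower bounds.** Put
$$B=\lceil V\rceil,\qquad G=\Big\lfloor\min\Big(\frac TB,\frac{\sqrt{nV}}{V_+}\Big)\Big\rfloor,\qquad\tau=\frac V{8BG},\qquad\Lambda=\log(G+1).$$
Then $G\ge1$ and $G+1\ge\sqrt M/2$, so $\Lambda\ge\frac15\log2M$. Since $B\le2V_+$, we also have
$$\tau^{-2}\le256\,n/V.\tag{16}$$

*A random population.* Take $B$ consecutive epochs, each consisting of $G$ cells of $\lfloor T/(BG)\rfloor$ periods. They cover at least half of the horizon. We use two classes, called 0 and 1, and the classifier always predicts class 0. Outside the epochs, all units have class 0.

Each epoch has its own independent parameters $\theta_1,\dots,\theta_G$, drawn from the prior in Eq. (5). For each unit and epoch, draw independent Bernoulli variables $\xi_r$ with means $1-e^{-\theta_r}$. The true class throughout cell $g$ is $\max_{r\le g}\xi_r$. Its mean is
$$\psi_g=1-\exp(-\theta_1-\dots-\theta_g).$$
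Since $2G\tau\le1/4$, the derivative $\partial\psi_g/\partial\theta_r$ is at least $1/2$ for $r\le g$. It is zero for $r>g$.

An epoch causes at most two changes for a unit, and it causes any with probability at most $2G\tau$. The expected number of changes per unit is therefore at most $V/2$, for every $\theta$. By Hoeffding's inequality, the mean number of changes exceeds $V$ with probability at most $\delta_N=\exp(-NV^2/(2T^2))$.

Consider a strategy that respects the budget and has worst-case MSE equal to $R$. We may assume that it never requests a label twice and that its estimates for class 1 lie in $[0,1]$. In the random population, its expected cost is at most $n+NT\delta_N\le2n$ for large $N$. The base rate of class 1 differs from $\psi_g$ by at most $1/N$ in mean square. Hence the average squared error for the $\psi_g$ is at most $2R+o(1)$ as $N\to\infty$.

*Information per label.* For cell $g$ of a given epoch, we apply Eq. (5) in a direction $\eta^g$ that involves only the parameters of that epoch:
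$$\eta_r^g=\frac1G\quad(j=0),\qquad\qquad\eta_r^g=\frac1{g-r+\frac12}\quad(j=1,2).$$
In all cases $\|\eta^g\|^2\le\pi^2$. For $g\ge G/2$,
$$\eta^g\cdot\nabla\psi_g\ge\frac14\quad(j=0),\qquad\eta^g\cdot\nabla\psi_g\ge\frac12\log(2g+1)\ge\frac\Lambda2\quad(j=1,2).\tag{17}$$
Labels in other epochs contribute no information in these directions. Consider a label in cell $u$ of the given epoch. We bound its contribution, summed over all $g$.

- *Regime 0.* We reveal $\xi_1,\dots,\xi_u$ for the labelled unit, which can only help the estimator. By Eq. (6), the newly revealed variables contribute at most $\sum_{r\le u}(\eta_r^g)^2/\tau\le1/(G\tau)$. The sum over $g$ is at most $1/\tau$.

- *Regime 1.* We reveal the same variables. The estimates for cell $g$ use only the data obtained by the end of that cell, so the label counts only if $u\le g$. It then contributes at most
$$\frac1\tau\sum_{r\le u}\frac1{(g-r+\frac12)^2}\le\frac5{\tau(g-u+1)}.$$
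The sum over $g\ge u$ is at most $C\Lambda/\tau$.

- *Regime 2.* We reveal nothing extra. Let $s\le u$ be the cell of the unit's previous label in this epoch, with $s=0$ if there is none. If $s=u$, or if the previous label was 1, the new label is already determined. Otherwise it is conditionally Bernoulli as in Eq. (6), with $S=\{s+1,\dots,u\}$. By Eq. (7), the sum over $g$ is at most $\pi^2/\tau$.

*Conclusion.* Put $\lambda_0=\lambda_2=1$ and $\lambda_1=\Lambda$. The information $\mathcal I(\eta^g)$, summed over all epochs and cells, is at most $Cn\lambda_j/\tau$. There are at least $BG/2$ cells with $g\ge G/2$, and they cover at least a quarter of the horizon. By Eq. (16), the average over these cells of the denominator in Eq. (5) is at most
$$\frac{Cn\lambda_j}{BG\tau}+\frac{4\pi^4}{\tau^2}\le\frac{Cn\lambda_j}V.$$
Apply Eq. (5) to each period in these cells, and use Eq. (17) and Jensen's inequality. This gives
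$$2R+o(1)\ge\frac{cV}n\times\begin{cases}1,&j=0,\\ \Lambda^2/\Lambda,&j=1,\\ \Lambda^2,&j=2.\end{cases}$$
The term $o(1)$ does not depend on the strategy. Since $\Lambda\ge\frac15\log2M$, the lower bounds in Eq. (3) follow for all sufficiently large $N$. ∎
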